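# Temporal difference learning with vanishing kernels is universally consistent off-policy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the value function of a discounted Markov problem on $\mathbb R^d$ when the sampling distribution is not invariant for the dynamics. Temporal difference learning with function approximation can then diverge. The usual remedies reweight the data, change the update, or restrict the model.

Barty, Roy and Strugarek proposed a temporal difference algorithm in which each sample adds a Gaussian kernel of decreasing width. Their analysis needs a contraction in the $L^2$ norm of the sampling law, and a bias condition on the iterates. We show that both can be dropped once the bootstrapped value is clipped to its known range. For policy evaluation and optimal stopping, the averaged iterates converge almost surely to the exact solution. This holds for every discount factor, every bounded Borel model, and every sampling law whose null sets are not entered by the sampled transitions. The data may be independent or come from one rapidly mixing trajectory.

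We also determine how far this extends to Q-learning with $m$ actions. The algorithm is consistent on all such problems if and only if the discount factor is at most $1/\sqrt m$. When the sampling law and the transitions have densities, it is consistent for every discount factor.

**Keywords:** TD Learning, Off-Policy Sampling, Universal Consistency, Kernel Approximation, Optimal Stopping

## 1. Introduction

Temporal difference (TD) learning [Sutton, 1988] with a fixed linear basis converges when the states are sampled from the invariant law of the chain. This is true for policy evaluation and for optimal stopping [Tsitsiklis and Van Roy, 1997, 1999]. There are two limitations. The limit is only an approximation of the value function, and under another sampling law the iterates can diverge [Baird, 1995].

To remove the first limitation, [Barty et al., 2005] replaced the basis by kernels of vanishing width. Their theorems assume a bound on the smoothing bias of the random iterates. They also assume that the Bellman operator contracts in $L^2$ of the sampling law $\mu$. For a discount factor $\alpha$ and an invariant law $\pi$, their Remark 3.4 secures this when $\alpha^2\|d\pi/d\mu\|_\infty\|d\mu/d\pi\|_\infty<1$, which forces $\mu$ to be close to $\pi$ when $\alpha$ is close to one. The update was extended to Q-learning in [Barty et al., 2006]. With a fixed universal kernel and a regularization, [Berthier et al., 2022] prove that averaged TD converges in expectation to the true value function. Their sampling is on-policy.

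For off-policy sampling, the known methods are mainly of three kinds.

- The first kind corrects the update by a second estimate, such as a gradient correction, an emphasis or a density ratio [Sutton et al., 2009, 2016], [Hallak and Mannor, 2017]. Recently, [van der Laan and Kallus, 2026] obtained consistency of fitted evaluation in this way, provided that the occupancy ratio is bounded and can be learned.
- The second kind freezes and truncates the target [Chen et al., 2023]. Its guarantee contains a term measuring how far the function class is from being stable under the Bellman operator.
- The third kind uses local averages, which are nonexpansive in the supremum norm [Gordon, 1995], [Ormoneit and Sen, 2002], [Kara et al., 2023], [Wang, 2026].

The update of Barty, Roy and Strugarek is of none of these kinds. It is the plain semi-gradient update, and it has no maximum principle. We prove that, with a clipped target, it is nevertheless universally consistent off-policy, in the sense introduced for regression by [Stone, 1977]. No smoothness, invariant law or bound on a density ratio is required. To our knowledge, this is the first such result for an uncorrected semi-gradient method.

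The reason is that a vanishing width makes the algorithm local. The energy inequality behind on-policy convergence then holds on every Borel set separately, and hence under every reweighting of the sampling law. The weights that other methods have to estimate never need to be computed.

Section 2 describes the algorithm and proves its consistency when $m\alpha^2\le1$, where $m$ is the number of actions. Section 3 shows that this condition is sharp, and that it disappears for models with densities. Section 4 treats off-policy evaluation and option pricing.

## 2. Learning with vanishing kernels

Let $Z=\mathbb R^d\times\{1,\dots,m\}$ be the set of state-action pairs $z=(x,a)$. Fix $\alpha\in(0,1)$ and $M>0$. A *problem* consists of three Borel objects:

- a transition kernel $\Pi(z,dy)$ from $Z$ to $\mathbb R^d$;
- a mean reward $r$ on $Z$, with $|r|\le(1-\alpha)M$;
- a stopping payoff $g$ on $\mathbb R^d$, with $|g|\le M$.

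Write $\hat q=\max(-M,\min(M,q))$, and define
$$V_Q(y)=\max\Big(g(y),\max_a\hat Q(y,a)\Big),\qquad TQ(z)=r(z)+\alpha\int V_Q(y)\,\Pi(z,dy).$$
The operator $T$ contracts in the supremum norm, and $|TQ|\le M$. Its fixed point $Q^*$ is therefore unaffected by the clipping, and is the optimal action-value function. The choice $g\equiv-M$ removes the option to stop. **The case $m=1$ covers policy evaluation and optimal stopping.**

We use two more operators:
$$Pf(z)=\frac1m\sum_a\int f(y,a)\,\Pi(z,dy),\qquad Uf(z)=\alpha\int\max_af(y,a)\,\Pi(z,dy).$$
The operator $U$ is monotone and subadditive. For $f\ge0$ we have
$$|TQ-Q^*|\le U|\hat Q-Q^*|,\qquad Uf\le mPf,\qquad (Uf)^2\le m\alpha^2P(f^2).\tag{2.1}$$

The data are triples $(\xi_k,R_k,w_k)_{k\ge1}$, with $\xi_k=(x_k,a_k)\in Z$. Let $\mathcal F_k$ be generated by the triples of index less than $k$.

**Assumption 2.1.** There is a probability $\mu$ on $Z$ such that:

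(i) given $\mathcal F_k$ and $\xi_k$, the state $w_k$ has law $\Pi(\xi_k,\cdot)$ and $R_k$ has mean $r(\xi_k)$; moreover $|R_k|\le(1-\alpha)M$;

(ii) $\beta(l):=\sup_k\mathbb E\,\|\mathbb P(\xi_{k+l}\in\cdot\mid\mathcal F_k)-\mu\|_{TV}$ decays faster than every power of $l$;

(iii) $\mu P\ll\mu$.

Condition (ii) holds for independent draws from $\mu$, and for stationary geometrically ergodic trajectories. Condition (iii) is a qualitative coverage condition. Without it, the values of $Q^*$ at the sampled pairs can depend on rewards that are never observed.

Fix exponents $p>1/2$ and $p'>0$ with $p+dp'<1$, and set
$$\gamma_k=k^{-p},\qquad h_k=k^{-p'},\qquad K_k(z,z')=\mathbf 1_{a=a'}\exp\big(-|x-x'|^2/2h_k^2\big).$$

**Algorithm 2.2.** Step 0: initialize $Q_1=0$.

Step $k\ge1$:

- Observe $(\xi_k,R_k,w_k)$ and form the target $Y_k=R_k+\alpha V_{Q_k}(w_k)$.
- Update:
$$Q_{k+1}(\cdot)=Q_k(\cdot)+\gamma_k\big(Y_k-Q_k(\xi_k)\big)K_k(\xi_k,\cdot).$$

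The output after $n$ steps is $\bar Q_n=\frac1n\sum_{k\le n}\hat Q_k$.

For policy evaluation this is Algorithm 2.2 of [Barty et al., 2005], with clipping and averaging added. The values $Q_1(z),\dots,Q_n(z)$ are partial sums of one series, so $\bar Q_n(z)$ costs $O(n)$ operations, as does $Q_n(z)$.

Let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. We call the algorithm *consistent* if
$$\frac1n\sum_{k\le n}\|\hat Q_k-Q^*\|_\mu^2\to0\quad\text{almost surely}.\tag{2.2}$$
By convexity, this implies $\|\bar Q_n-Q^*\|_\mu\to0$.

The proofs use the weighted averages
$$\operatorname{Av}_n[u_k]=\frac1{A_n}\sum_{k\le n}\eta_ku_k,\qquad\eta_k=\gamma_kh_k^d,\qquad A_n=\sum_{k\le n}\eta_k\asymp n\eta_n\to\infty.$$
Since $\eta_k$ decreases, (2.2) follows from $\operatorname{Av}_n\|\hat Q_k-Q^*\|_\mu^2\to0$. The letter $C$ denotes deterministic constants.

Fix the points $(\xi_k)$. The *response* to an arbitrary input sequence $(Y_k)$ in $[-M,M]$ is defined by
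$$q_1=0,\qquad q_{k+1}=q_k+\gamma_k\delta_kK_k(\xi_k,\cdot),\qquad\delta_k=Y_k-q_k(\xi_k).$$
The response is linear in the input, and $(Q_k)$ is the response to its own targets.

The first lemma adapts the worst-case analysis of [Cesa-Bianchi et al., 1996] and [Schapire and Warmuth, 1996] to a varying kernel.

**Lemma 2.3 (Energy).** *Let $\mathcal H_k$ be the reproducing kernel Hilbert space of $h_k^{-d}K_k$. Let $dz$ be Lebesgue measure times counting measure. Every response satisfies*
$$\operatorname{Av}_n[\delta_k^2]\le4\operatorname{Av}_n[Y_k^2],\qquad\operatorname{Av}_n[q_k(\xi_k)^2]\le10\operatorname{Av}_n[Y_k^2],\tag{2.3}$$
$$\|q_k\|_\infty\le Ck^{(1-p)/2},\qquad\|q_{k+1}-q_k\|_\infty\le Ck^{(1-3p)/2},\qquad\int q_{n+1}^2\,dz\le CA_n,\tag{2.4}$$
*and, for every $\varphi\in\mathcal H_1$,*
$$\limsup_n\operatorname{Av}_n\big[(q_k(\xi_k)-\varphi(\xi_k))(q_k(\xi_k)-Y_k)\big]\le0.\tag{2.5}$$

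**Proof.** Let $\mathfrak F$ be the Fourier transform. Up to a factor depending only on $d$, the squared norm of $\mathcal H_k$ is
$$\|f\|_{(k)}^2=\sum_a\int|\mathfrak Ff(\omega,a)|^2\exp(h_k^2|\omega|^2/2)\,d\omega.$$
It decreases with $k$ and dominates a fixed multiple of $\int f^2dz$. The reproducing property gives
$$\|q_{k+1}-\varphi\|_{(k+1)}^2\le\|q_k-\varphi\|_{(k)}^2+2\eta_k\delta_k\,(q_k-\varphi)(\xi_k)+\eta_k\gamma_k\delta_k^2.\tag{2.6}$$
Take $\varphi=0$, and use $2\delta(Y-\delta)+\gamma_k\delta^2\le2Y^2-\delta^2/2$. Summing yields
$$\|q_{n+1}\|_{(n+1)}^2+\tfrac12\sum_{k\le n}\eta_k\delta_k^2\le2\sum_{k\le n}\eta_kY_k^2.$$
This proves (2.3). It also proves (2.4), because $\|f\|_\infty^2\le h_k^{-d}\|f\|_{(k)}^2$.

For every $j\le n$, (2.3) gives $\operatorname{Av}_n[\gamma_k\delta_k^2]\le4M^2(A_j/A_n+\gamma_j)$. This average therefore tends to zero, and summing (2.6) proves (2.5). □

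**Lemma 2.4 (Averaging).** *Let $F_k$ be $\mathcal F_k$-measurable random functions on $Z$. Suppose that, for some $\vartheta\in(0,1/2)$,*
$$\|F_k\|_\infty\le Ck^{1/2-\vartheta},\qquad\|F_{k+1}-F_k\|_\infty\le Ck^{-\vartheta}.$$
*Then, almost surely,*
$$\operatorname{Av}_n\big[F_k(\xi_k)-\mu(F_k)\big]\to0,\qquad\operatorname{Av}_n\big[F_k(\xi_k)\,(Y_k-TQ_k(\xi_k))\big]\to0,$$
*where $Y_k$ are the targets of Algorithm 2.2.*

**Proof.** By summation by parts, it suffices to treat unweighted averages. The second sum is a martingale, and Azuma's inequality with the Borel–Cantelli lemma applies to it.

For the first sum, put $l=\lceil n^{\vartheta/2}\rceil$. Discard the first $l$ terms, and replace $F_k$ by $F_{k-l}$ in the others. This changes the sum by $o(n)$.

Each bias $\mathbb E[F_{k-l}(\xi_k)\mid\mathcal F_{k-l}]-\mu(F_{k-l})$ has expected modulus at most $Cn^{1/2}\beta(l)$. This bound is summable in $n$, so the average bias tends to zero almost surely.

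The centered terms form a martingale difference sequence along each residue class modulo $l+1$. By Azuma's inequality, their total exceeds $\epsilon n$ in modulus with probability at most $2(l+1)\exp(-\epsilon^2n^{2\vartheta}/Cl)$. This is summable as well. □

Let $\Gamma_{s,k}$ be the response at time $k$ to a unit input at time $s$, so that $q_k=\sum_{s<k}Y_s\Gamma_{s,k}$. Each update is local, but a long succession of updates could carry information far away. The next lemma excludes this. It combines the $L^2$ Lyapunov function of [Barty et al., 2005] with exponential weights in the manner of [Combes and Thomas, 1973].

**Lemma 2.5 (Locality).** *Almost surely, for all large $s$, all $s<k\le s^2$ and all $(x,a)\in Z$,*
$$|\Gamma_{s,k}(x,a)|\le s^3\exp\big(-h_s^{-1/2}|x-x_s|_\infty\big).$$

**Proof.** Fix a large $s$. Let $\lambda$ be one of the $2d$ signed coordinate vectors of length $h_s^{-1/2}$. For $k\ge s$, put
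$$L_k(z,z')=e^{\lambda\cdot(x'-x)}K_k(z,z').$$
Let $N$ be a standard Gaussian vector. Completing the square gives
$$L_k(z,z')=\mathbf 1_{a=a'}\,e^{|\lambda|^2h_k^2/2}\;\mathbb E\big[e^{iN\cdot(x'-x)/h_k}\,e^{-ih_k\lambda\cdot N}\big].$$
Since $h_k|\lambda|\le h_s^{1/2}\le1$, we have $0\le L_k\le2$. Moreover, for bounded real $v$,
$$\begin{aligned}
\iint v(z)L_k(z,z')v(z')\,\mu(dz)\mu(dz')&=e^{|\lambda|^2h_k^2/2}\sum_a\mathbb E\Big[\cos(h_k\lambda\cdot N)\Big|\int_{\mathbb R^d\times\{a\}}v\,e^{iN\cdot x/h_k}d\mu\Big|^2\Big]\\
&\ge-2\,\mathbb P(h_k|\lambda\cdot N|>\pi/2)\,\|v\|_\mu^2\\
&\ge-4e^{-1/h_s}\|v\|_\mu^2.
\end{aligned}\tag{2.7}$$

Let $l=\lceil s^{p-1/2}\rceil$, so that $l\gamma_s\to0$ and $l\sum_{k>s}\gamma_k^2\to0$. Define
$$v_{s+1}=\gamma_sL_s(\xi_s,\cdot),\qquad v_{k+1}=v_k-I_k\gamma_kv_k(\xi_k)L_k(\xi_k,\cdot).$$
Here $I_k$ is the indicator of the event that $\|v_j\|_\infty\le s^3$ for all $s<j\le k-l$. It is $\mathcal F_{k-l}$-measurable. As long as these indicators equal one,
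$$v_k(x,a)=e^{\lambda\cdot(x-x_s)}\Gamma_{s,k}(x,a).$$
Each step multiplies the supremum norm by at most $1+2\gamma_s$. Hence $\|v_k\|_\infty\le C$ for $k\le s+l+1$, and $\|v_k\|_\infty\le Cs^3$ for all $k$.

With maxima taken over $s<k\le s^2$, set
$$D=\max_k\mathbb E[v_k(\xi_k)^2],\qquad\Lambda=1+\max_k\mathbb E\|v_k\|_\mu^2.$$
For $s+l<k\le s^2$, the variable $\Delta_k=\|v_k-v_{k-l}\|_\infty$ satisfies $\mathbb E\Delta_k^2\le Cl^2\gamma_k^2D$, by Minkowski's inequality. Comparing $v_k(\xi_k)$ with $v_{k-l}(\xi_k)$ and conditioning on $\mathcal F_{k-l}$ gives
$$D\le C+2\Lambda+Cs^6\beta(l)+Cl^2\gamma_s^2D.$$
Thus $D\le C\Lambda$ for large $s$.

Next,
$$\|v_{k+1}\|_\mu^2\le\|v_k\|_\mu^2-2\gamma_kI_k\,v_k(\xi_k)\langle L_k(\xi_k,\cdot),v_k\rangle_\mu+4\gamma_k^2v_k(\xi_k)^2.$$
In the middle term, replace both occurrences of $v_k$ by $v_{k-l}$. The error is at most $4\gamma_k\Delta_k(|v_k(\xi_k)|+\|v_{k-l}\|_\mu)$, whose expectation is at most $Cl\gamma_k^2\Lambda$. Then condition on $\mathcal F_{k-l}$ and replace the law of $\xi_k$ by $\mu$, at an expected cost of $Cs^6\beta(l)$. Now (2.7) applies. Summing over $k$, we obtain
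$$\Lambda\le C+C\Lambda\Big(l\sum_{k>s}\gamma_k^2+s^2e^{-1/h_s}\Big)+Cs^8\beta(l).$$
So $\Lambda$ and $D$ are bounded uniformly for large $s$. It follows that
$$\mathbb E\max_{s<k\le s^2}\|v_k\|_\infty\le2+2\sqrt D\sum_{k\le s^2}\gamma_k\le Cs.$$
This maximum therefore exceeds $s^3$ with probability at most $Cs^{-2}$. Outside that event all the indicators equal one. We conclude by the Borel–Cantelli lemma, using all $2d$ choices of $\lambda$. □

We can now localize the energy inequality.

**Proposition 2.6.** *Under Assumption 2.1 (i) and (ii), almost surely, for every Borel set $B\subset Z$,*
$$\limsup_n\operatorname{Av}_n\int_B(\hat Q_k-Q^*)(\hat Q_k-TQ_k)\,d\mu\le0.\tag{2.8}$$

**Proof.** The integrand is bounded, and a countable family of sets approximates every Borel set in $\mu$-measure. So we may fix $B$.

Given $\epsilon\in(0,1)$, choose compact sets $E\subset B$ and $E'\subset Z\setminus B$ with $\mu(E\cup E')\ge1-\epsilon$. For a horizon $n$, write $Q_k=q_k^1+q_k^2+q_k^3$. The three terms are the responses to $Y_s\mathbf 1_E(\xi_s)$, to $Y_s\mathbf 1_{E'}(\xi_s)\mathbf 1_{s\ge\sqrt n}$, and to the rest of the input.

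*The third response is small on average.* By (2.3), Lemma 2.4 and $A_{\lfloor\sqrt n\rfloor}/A_n\to0$,
$$\limsup_n\operatorname{Av}_n[q_k^3(\xi_k)^2]\le10M^2\epsilon.$$

*The second response is small on $E$.* The function $\Gamma_{s,k}$ vanishes at actions other than $a_s$. Points of $E$ and $E'$ with the same action are at distance at least some $c>0$. By Lemma 2.5, for large $n$,
$$\max_{k\le n}\sup_E|q_k^2|\le M\sum_{s\ge\sqrt n}s^3\exp(-cs^{p'/2})\to0.$$

*The first response satisfies the energy inequality on $E$.* The space $\mathcal H_1$ consists of bounded functions and is dense in $L^2(\mu)$. Approximate $Q^*\mathbf 1_E$ by elements of $\mathcal H_1$ in (2.5). The approximation error is controlled by the Cauchy–Schwarz inequality, (2.3) and Lemma 2.4. With all functions evaluated at $\xi_k$, we get
$$\limsup_n\operatorname{Av}_n\big[(q_k^1-Q^*\mathbf 1_E)(q_k^1-Y_k\mathbf 1_E)\big]\le0.$$
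The terms with $\xi_k\notin E$ are squares, so they may be deleted.

For $f,y\in[-M,M]$ we have $(\hat q-f)(\hat q-y)\le(q-f)(q-y)$. The left side is bounded, and is $4M$-Lipschitz in $q$. The three estimates thus combine into
$$\limsup_n\operatorname{Av}_n\big[\mathbf 1_B\,(\hat Q_k-Q^*)(\hat Q_k-Y_k)\big]\le C\sqrt\epsilon.$$
Let $\epsilon\to0$ along a sequence. Finally, by (2.4) and Lemma 2.4, we may replace $Y_k$ by $TQ_k(\xi_k)$, and then evaluation at $\xi_k$ by integration against $\mu$. □

We now come to the main result.

**Theorem 2.7.** *If $m\alpha^2\le1$, Algorithm 2.2 is consistent for every problem and all data satisfying Assumption 2.1. In particular, for policy evaluation and optimal stopping it is consistent for every $\alpha<1$.*

**Proof.** Fix an outcome for which (2.8) holds. Put $e_k=|\hat Q_k-Q^*|$ and $\rho_k=|\hat Q_k-TQ_k|$. By (2.1),
$$2(\hat Q_k-Q^*)(\hat Q_k-TQ_k)=e_k^2+\rho_k^2-(TQ_k-Q^*)^2\ge e_k^2+\rho_k^2-P(e_k^2).$$
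The functions $\operatorname{Av}_n[e_k^2]$ and $\operatorname{Av}_n[\rho_k^2]$ take values in $[0,4M^2]$. Every subsequence has a further subsequence along which they converge weakly-$*$ in $L^\infty(\mu)$, to limits $u\ge0$ and $v\ge0$. It suffices to show that $u=0$.

By Assumption 2.1 (iii), $(f\mu)P\ll\mu$ for all $f\in L^1(\mu)$. Hence $P$ acts on $L^\infty(\mu)$ and is weakly-$*$ continuous. Since (2.8) holds for every $B$, we obtain the pointwise inequality
$$u+v\le Pu\qquad\mu\text{-almost everywhere}.\tag{2.9}$$
Iterating gives $u\le P^ju$ and $\sum_jP^jv\le4M^2$. In particular, $P^jv\to0$ almost everywhere.

On the other hand, $e_k\le\rho_k+Ue_k$. So for every $L$,
$$e_k\le\sum_{i<L}U^i\rho_k+2M\alpha^L.$$
By (2.1), $(U^i\rho_k)^2\le P^i(\rho_k^2)$. Squaring, averaging and passing to the limit gives
$$u\le2L\sum_{i<L}P^iv+8M^2\alpha^{2L}.$$
Apply $P^j$ to this inequality, use $u\le P^ju$, and let $j\to\infty$. We get $u\le8M^2\alpha^{2L}$ for every $L$, so $u=0$. □

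**Remark 2.8 (Fixed width).** Clipping alone does not make the solution stable. Consider the following variant of an example of [Tsitsiklis and Van Roy, 1996]. The states are $0,\ell,2\ell$, with transitions $0\to0$, $\ell\to2\ell$ and $2\ell\to2\ell$. Rewards are zero, there is no stopping, $\alpha>1/2$, and $\mu=(1-t-t^2,t,t^2)$.

With a kernel matrix $K$ of fixed width one, the mean dynamics near $Q^*=0$ is $\dot Q=-KBQ$, where $B=\operatorname{diag}(\mu)(I-\alpha\Pi)$. Let $X$ have columns $(1,1,1)$ and $(0,1,2)$. By the Cauchy–Binet formula, the sum of the principal $2\times2$ minors of $KB$ is $\ell^2\det(X^\top BX)+O(\ell^4)$, and
$$\det(X^\top BX)=(1-\alpha)(1-2\alpha)t+O(t^2).$$
The sum is negative for small $t$ and then small $\ell$. So $KB$ has an eigenvalue with negative real part.

## 3. Analysis of the discount threshold

The value $m\alpha^2=1$ has appeared before, as the limit of a sufficient condition for linear Q-learning [Chen et al., 2022] that goes back to [Melo et al., 2008]. For Algorithm 2.2 it is the exact boundary.

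The construction below uses two known ideas. A kernel that is nearly flat on a cluster of points fits low-degree polynomials there [Driscoll and Fornberg, 2002]. The coefficients of these polynomials are then learned on separate time scales, as in [Borkar, 1997].

**Theorem 3.1.** *Let $m\alpha^2>1$, and fix any $d$, $M$ and admissible $p,p'$. There is a problem with deterministic transitions and no stopping, sampled independently from a law satisfying $\mu P=\mu$, such that almost surely*
$$\limsup_n\|\bar Q_n-Q^*\|_\mu>0.$$

**Proof.** By scaling, take $M=1$. All states will lie on one coordinate axis. We identify the actions with $\mathbb Z_m$.

*Step 1: the dynamics.* Choose $L$ with $\rho:=\alpha\sqrt m\,L/(L+1)>1$. Let $I$ be a set of $N$ elements, where $N$ is large. It contains disjoint subsets $I_0=\{i_0\},I_1,\dots,I_L$ with $|I_t|=m^t$. Call its other elements *neutral*.

Put $u=m^{-t/2}$ on $I_t$, and $u=0$ on neutral elements. Put $\phi=-u$ on $I_0$, $\phi=u$ on $I_L$, and $\phi=0$ elsewhere. Then
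$$\sum_Iu^2=L+1,\qquad\sum_Iu\phi=0.$$
Let $\tilde u$ be $u$ minus its mean over $I$.

Let $\Omega=\mathbb Z_m\times I$. Choose a permutation $\sigma_0$ of $\Omega$ that maps $\{0\}\times I_t$ onto $\mathbb Z_m\times I_{t-1}$ for $1\le t\le L$, and maps every other non-neutral point to a neutral one. Let $\sigma_a$ be its conjugate by the shift $(c,i)\mapsto(c+a,i)$, so that $\sigma_a$ maps $\{a\}\times I_t$ onto $\mathbb Z_m\times I_{t-1}$.

A state is a sequence $\omega\in\Omega^{\mathbb N}$, and action $a$ applies $\sigma_a$ to every digit. Under $\mu$, the digits and the action are independent and uniform. Thus $\mu P=\mu$. Set
$$\Phi(\omega)=\sum_j\varepsilon_j\phi(\omega_j),\qquad r(\omega,a)=\Phi(\omega)-\alpha\Phi(\sigma_a\omega),$$
where $\phi(c,i)=\phi(i)$, $\varepsilon_j>0$ and $\sum_j\varepsilon_j\le(1-\alpha)/8$. Then $Q^*(\omega,a)=\Phi(\omega)$. The numbers $\varepsilon_j$ and the positions of the states on the line are chosen in Step 4.

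*Step 2: a differential equation.* Keep only the first $j$ digits. Write a state as $(y,c,i)$, with $y\in\Omega^{j-1}$. Write the truncated $\Phi$ as $\Psi(y)+\varepsilon\phi(i)$, where $|\Psi|\le1/8$. Call $\kappa=(y,c,a)$ a *cell*, and call it *diagonal* if $c=a$.

For vectors $b,\theta$ indexed by cells, consider
$$Q(y,c,i,a)=\Psi(y)+b_\kappa+\theta_\kappa\tilde u(i).\tag{3.1}$$
Let $W=\max_a\hat Q-\Psi$. With $(y',c',i')=\sigma_a(y,c,i)$, the value of $TQ-\Psi$ at $(y,c,i,a)$ is
$$Y_\kappa(i)=\varepsilon\phi(i)-\alpha\varepsilon\phi(i')+\alpha W(y',c',i').$$
Its mean and slope on the cell are
$$G_\kappa(b,\theta)=\frac1N\sum_iY_\kappa(i),\qquad H_\kappa(b,\theta)=\frac{\sum_i\tilde u(i)Y_\kappa(i)}{\sum_i\tilde u(i)^2}.$$
Both maps are Lipschitz. The map $G$ is an $\alpha$-contraction in $b$ for the maximum norm $|\cdot|$, so it has a Lipschitz fixed point $b(\theta)$. Consider
$$\dot\theta=H(b(\theta),\theta)-\theta,\qquad\theta(0)=0.\tag{3.2}$$
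We claim that, for $N$ large in terms of $\alpha,m,L$ only, there is a finite time $\tau^0$ after which
$$b_\kappa(\theta)+\theta_\kappa\tilde u(i_0)\ge0.45\quad\text{for every diagonal cell }\kappa.\tag{3.3}$$

In this step, implied constants depend only on $\alpha,m,L$. Put $\zeta=(|\theta|+\varepsilon)/N$. We have $\sum|\tilde u|+\sum|\phi|=O(1)$ and $|W(y,c,i)|\le|b|+|\theta||\tilde u(i)|$. Since $\sigma_a$ is injective, this gives $|b(\theta)|\le\alpha|b(\theta)|+O(\zeta)$. Therefore $b(\theta)=O(\zeta)$, $W=O(\zeta)$ at neutral points, and
$$H_\kappa=\frac1{L+1}\sum_iu(i)Y_\kappa(i)+O(\zeta).$$
In a non-diagonal cell, every non-neutral point moves to a neutral one. As $\sum u\phi=0$,
$$H_\kappa=O(\zeta)\quad\text{for non-diagonal }\kappa.\tag{3.4}$$

Suppose now that all diagonal slopes are at least some $t\in[0,1/2]$. Choosing action $c'$ in the maximum gives $W(y',c',i')\ge t\,u(i')-O(\zeta)$. In a diagonal cell, $u(i')=\sqrt m\,u(i)$ for $i\in I_1\cup\dots\cup I_L$, and $\sum_iu(i)\phi(i')=-\sqrt m$. Hence
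$$H_\kappa\ge\rho t+c_0\varepsilon-O(\zeta)\quad\text{for diagonal }\kappa,\qquad c_0=\frac{\alpha\sqrt m}{L+1}.\tag{3.5}$$
Also $|Y_\kappa|\le2$, so $H=O(1)$. Along (3.2) we thus have $|\theta|=O(1)$ and $\zeta=O(1/N)$.

Until $|\theta|$ reaches $1/2$, the clipping is inactive and $\Psi$ drops out of the equations. They then preserve the vectors that depend only on $c-a$. So all diagonal slopes have a common value $t$. Let $t^\circ$ be the largest modulus of the other slopes.

Whenever $t^\circ\le t$, (3.5) gives $\dot t\ge((\rho-1)t+c_0\varepsilon)/2$ for large $N$. By (3.4), the right derivative of $t^\circ$ is then at most $O((t+\varepsilon)/N)$, which is smaller. So $t^\circ\le t$ persists, and $t$ reaches $1/2$ at a finite time $\tau^0$.

After that, whenever the smallest diagonal slope equals $1/2$, each diagonal slope with this value has derivative at least $(\rho-1)/2-O(1/N)>0$. All diagonal slopes therefore stay at least $1/2$. This proves (3.3).

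*Step 3: the algorithm follows (3.2).* Place the truncated state $(y,c,i)$ at $x(y,c)+\ell\tilde u(i)$, where the centers $x(y,c)$ are fixed and distinct. Some states share a position for now. The algorithm is still well defined, with data generated from the digits.

Let $\pi_0$ be the common probability of the cells, and put
$$s_k=\frac{\ell^2}{h_k^2},\qquad\tau_k=\frac{\pi_0}{N}\Big(\sum_i\tilde u(i)^2\Big)\sum_{t<k}\gamma_ts_t.$$
Fix $\tau^*>\tau^0$, and let $n$ be the last index with $\tau_n\le\tau^*$. We let $\ell\to0$. Constants may now depend on everything except $\ell$, and $o(1)$ is uniform in $k\le n$. Since $\tau_k$ is asymptotic to a constant times $\ell^2k^{1-p+2p'}$, we have $n\to\infty$ and $s_n=O(n^{p-1})\to0$.

Let $\kappa_k$ and $i_k$ be the cell and the element sampled at step $k$. Write $z_{\kappa,i}$ for the points of cell $\kappa$, and $z_\kappa$ for its center. Between different cells the kernel is $O(\nu_k)$, where $\nu_k=\exp(-c_1/h_k^2)$ for a small $c_1>0$. Taylor's formula gives
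$$\begin{aligned}
K_k(\xi_k,z_{\kappa,i})-K_k(\xi_k,z_\kappa)={}&s_k\tilde u(i)\tilde u(i_k)\mathbf 1_{\kappa_k=\kappa}\\
&-\tfrac12s_k\tilde u(i)^2K_k(\xi_k,z_\kappa)+O(s_k^2+\ell\nu_k).
\end{aligned}\tag{3.6}$$

We first bound the iterates. Let $X_k$ be the larger of $\max_\kappa|Q_k(z_\kappa)|$ and $1+\max_{\kappa,i}|Q_k(z_{\kappa,i})-Q_k(z_\kappa)|$. Then $|\delta_k|\le2X_k$. The new value at the center of the sampled cell is a convex combination of two numbers of modulus at most $X_k$. Together with (3.6), this gives
$$X_{k+1}\le(1+C\gamma_ks_k+C\nu_k)X_k.$$
Hence $X_k\le C$ for $k\le n$.

Define
$$b_{k,\kappa}=Q_k(z_\kappa)-\Psi(y),\qquad\theta_{k,\kappa}=\sum_{t<k}\gamma_ts_t\delta_t\tilde u(i_t)\mathbf 1_{\kappa_t=\kappa}.$$
Multiply (3.6) by $\gamma_k\delta_k$ and sum. The second term contributes a multiple of $\sum_ts_t(b_{t+1,\kappa}-b_{t,\kappa})$, which is $O(s_n)$ by summation by parts. The remainder contributes $O(s_n+\ell)$. So $Q_k$ has the form (3.1) with coefficients $(b_k,\theta_k)$, up to $o(1)$. Consequently,
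$$\begin{aligned}
b_{k+1}&=b_k+\pi_0\gamma_k\big(G(b_k,\theta_k)-b_k+D_k+O(\nu_k)+o(1)\big),\\
\theta_{k+1}&=\theta_k+(\tau_{k+1}-\tau_k)\big(H(b_k,\theta_k)-\theta_k+D_k'+o(1)\big),
\end{aligned}$$
where $D_k$ and $D'_k$ are bounded martingale differences.

Put $k_0=\lceil\sqrt n\rceil$ and $S_k=\sum_{k_0\le t<k}\pi_0\gamma_tD_t$. By Doob's inequality, $\max_k|S_k|\to0$ in probability. For $k\ge k_0$, the quantity $E_k=|b_k-S_k-b(\theta_k)|$ satisfies
$$E_{k+1}\le\big(1-(1-\alpha)\pi_0\gamma_k\big)E_k+C\gamma_k\big(\max_t|S_t|+o(1)\big).$$
Since $\sum_{k=k_0}^{2k_0}\gamma_k\to\infty$, we obtain $\max_{2k_0\le k\le n}|b_k-b(\theta_k)|\to0$ in probability.

Moreover, $\tau_{2k_0}\to0$ and $\sum_{k<n}(\tau_{k+1}-\tau_k)^2\to0$. The inequalities of Doob and Gronwall then give $\max_{k\le n}|\theta_k-\theta(\tau_k)|\to0$ in probability.

The proportion of indices $k\le n$ with $\tau_k<\tau^0$ tends to $(\tau^0/\tau^*)^{1/(1-p+2p')}$. Choose $\tau^*$ so that this is less than $1/100$. By (3.3), with probability tending to one,
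$$\bar Q_n(y,a,i_0,a)-\Psi(y)>0.4\quad\text{for all }y\text{ and }a.\tag{3.7}$$

*Step 4: infinitely many scales.* We place $\omega$ at $\sum_j\chi_j(\omega_j)$, where $\|\chi_j\|_\infty\le\varepsilon_j$. We take $\varepsilon_1=(1-\alpha)/16$ and $\varepsilon_{j+1}\le\varepsilon_j/2$, and proceed by induction.

Suppose that $\varepsilon_1,\dots,\varepsilon_j$ and $\chi_1,\dots,\chi_{j-1}$ are chosen, and that they give distinct positions to the elements of $\Omega^{j-1}$. Take
$$\chi_j(c,i)=\chi'(c)+\ell\tilde u(i),$$
with $\chi'$ small and injective, so that the centers are distinct. Choose $\ell$ so small that (3.7) holds at some time $n_j>n_{j-1}$ with probability at least $1-2^{-j}$.

The value $\bar Q_{n_j}(z)$ is a uniformly continuous function of $z$ and of the observed positions and rewards, on bounded sets. We can therefore perturb $\chi_j$ so that it separates $\Omega^j$, and then choose $\varepsilon_{j+1}$, in such a way that the perturbation and all later digits change the left side of (3.7) by less than $0.1$. We also take $4\varepsilon_{j+1}$ smaller than all gaps between the positions of $\Omega^j$.

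The resulting position map is continuous and injective. States outside its image are made absorbing, with zero reward. By the Borel–Cantelli lemma, almost surely for all large $j$,
$$\bar Q_{n_j}-Q^*>0.3-1/8\quad\text{on }\{(\omega,a):\omega_j=(a,i_0)\}.$$
This set has measure $1/(mN)$, which does not depend on $j$. □

The counterexample is singular: its transitions carry fine-scale information from one step to the next. Densities prevent this.

**Theorem 3.2.** *Let Assumption 2.1 hold. Suppose that $\mu$ has a density $f$ with respect to $dz$, and that $\Pi(z,\cdot)$ has a Lebesgue density for $\mu$-almost every $z$. Then Algorithm 2.2 is consistent for every $m$ and every $\alpha<1$.*

**Proof.** Put $y_k=TQ_k$, $c_d=(2\pi)^{d/2}$ and $\lambda_k=\min(1,c_d\eta_kf)$. We compare $Q_k$ with the pointwise recursion
$$J_1=0,\qquad J_{k+1}=J_k+\lambda_k(y_k-J_k),$$
which satisfies $|J_k|\le M$.

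*Step 1: compactness.* All the $y_k$ lie in $\mathcal C=\{r+\alpha\Pi V:|V|\le M\}$. This set is relatively compact in $L^2(\mu)$. Indeed, any sequence of such $V$ has a weakly-$*$ convergent subsequence in $L^\infty(dx)$, along which $\Pi V$ converges $\mu$-almost everywhere and boundedly.

Fix an integer $R$. Let $\chi=\mathbf 1_{1/R\le f\le R}$ and $\psi_k=\chi J_k$. Let $J_k^t$ solve the same recursion with $f$ replaced by a constant $t>0$. It lies in the convex hull of $\mathcal C\cup\{0\}$. Wherever $|f/t-1|\le\epsilon$, induction gives $|J_k-J_k^t|\le2M\epsilon$. Using finitely many values of $t$, we see that $(\psi_k)$ is totally bounded in $L^2(dz)$.

Let $\mathcal S_k$ be convolution in $x$ with the Gaussian density of width $h_k$. Total boundedness gives $\mathcal S_k\psi_{k+1}-\psi_k\to0$ in $L^2(dz)$. These functions are uniformly bounded and $\mu\ll dz$, so
$$\|\mathcal S_k\psi_{k+1}-\psi_k\|_\mu\to0.\tag{3.8}$$

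*Step 2: $\operatorname{Av}_n\|Q_k-J_k\|_\mu^2\to0$ almost surely.* Use the identity
$$(Q_k-J_k)^2=Q_k(Q_k-y_k)+J_k(J_k-y_k)+\big[Q_k(y_k-J_k)+J_k(y_k-Q_k)\big].\tag{3.9}$$

By (2.4), the first term is $O(k^{1-p})$ and its increments are $O(k^{1-2p})$. Lemma 2.4, and (2.5) with $\varphi=0$, give
$$\limsup_n\operatorname{Av}_n\,\mu\big(Q_k(Q_k-y_k)\big)\le0.$$
In particular, $\limsup_n\operatorname{Av}_n\|Q_k\|_\mu^2\le M^2$.

For the second term, sum the relations $J_{k+1}^2-J_k^2=-2\lambda_kJ_k(J_k-y_k)+O(\lambda_k^2)$. They show that its average tends to zero wherever $0<f<\infty$. Dominated convergence applies.

For the bracket, put $B_k=\int Q_k\psi_k\,dz$. For large $k$,
$$B_{k+1}-B_k=c_d\eta_k\Big(\mu\big(\chi Q_k(y_k-J_k)\big)+\delta_k\,\mathcal S_k\psi_{k+1}(\xi_k)\Big).$$
By (2.4), $B_{n+1}=O(\sqrt{A_n})=o(A_n)$. The function $\mathcal S_k\psi_{k+1}$ is bounded and $\mathcal F_k$-measurable, and its increments are $O(\eta_k+1/k)$ in the supremum norm. By Lemma 2.4, we may replace the last term by $\mu((y_k-Q_k)\mathcal S_k\psi_{k+1})$ in the average. By (3.8), we may then replace it by $\mu(\chi J_k(y_k-Q_k))$.

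So the averaged integral of the bracket over $\{\chi=1\}$ tends to zero. Over $\{\chi=0\}$, its upper limit is at most $C\mu(\chi=0)^{1/2}$ by the Cauchy–Schwarz inequality, with $C$ independent of $R$. Letting $R\to\infty$ completes this step.

*Step 3: contraction.* Let $e_k=|\hat Q_k-Q^*|$ and $t_j=2M\alpha^j$. We prove by induction on $j$ that
$$\operatorname{Av}_n\,\mu\big((e_k-t_j)_+\big)\to0.$$
The case $j=0$ is trivial. Assume the claim for $j$, and put $\Xi(q)=(|q-Q^*|-t_{j+1})_+$. By (2.1), $\Xi(y_k)\le mP((e_k-t_j)_+)$. Since $\mu P\ll\mu$ and the functions are bounded, $\operatorname{Av}_n\,\mu(\Xi(y_k))\to0$.

By convexity, $\Xi(J_{k+1})\le(1-\lambda_k)\Xi(J_k)+\lambda_k\Xi(y_k)$. Hence, pointwise,
$$\sum_{k\le n}\lambda_k\big(\Xi(J_k)-\Xi(y_k)\big)\le M.$$
It follows that $\limsup_n\operatorname{Av}_n[\Xi(J_k)-\Xi(y_k)]\le0$ $\mu$-almost everywhere. Fatou's lemma gives $\operatorname{Av}_n\,\mu(\Xi(J_k))\to0$. Since $|\hat Q_k-J_k|\le|Q_k-J_k|$, Step 2 yields the claim for $j+1$.

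As $t_j\to0$ and $e_k\le2M$, we conclude that $\operatorname{Av}_n\|e_k\|_\mu^2\to0$. □

## 4. Applications

We first note that the decisions converge together with the values. Let $Q^{(n)}$ be the true action-value function of a Borel policy that is greedy for $(g,\bar Q_n)$.

**Corollary 4.1.** *Under the hypotheses of Theorem 2.7 or Theorem 3.2, almost surely $Q^{(n)}\to Q^*$ in $L^1(\mu)$, and at every $z$ such that $P(z,\cdot)\ll\mu$.*

**Proof.** Let $e=|\bar Q_n-Q^*|$. Measured by $(g,Q^*)$, the greedy choice at a state $y$ loses at most $2\max_ae(y,a)$. Therefore $0\le Q^*-Q^{(n)}\le2Ue+U(Q^*-Q^{(n)})$. Iterating and using (2.1),
$$Q^*-Q^{(n)}\le2\sum_{i=1}^Lm^iP^ie+2M\alpha^L.$$
The function $e$ is bounded and tends to zero in $\mu$-measure. The measures $\mu P^i$, and $P^i(z,\cdot)$ for $z$ as in the statement, are absolutely continuous with respect to $\mu$. Let $n\to\infty$, and then $L\to\infty$. □

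**4.1. Off-policy evaluation.** Consider a decision process with Euclidean states and actions and bounded rewards. We observe one stationary, geometrically ergodic trajectory of a behavior policy, and we want to evaluate a target policy. Suppose that, at each state, the action law of the target policy is absolutely continuous with respect to that of the behavior policy.

Take the state-action pair as the state of Section 2, with $m=1$ and $g\equiv-M$. Let $w_k$ consist of the observed next state and an action drawn from the target policy. Assumption 2.1 then holds, and Theorem 2.7 gives almost sure convergence to the action-value function of the target policy. The discount factor is arbitrary. The likelihood ratios may be unbounded, and the behavior policy need not be known.

**4.2. Option pricing.** Let $(X_t)$ be the log-prices of $d$ assets, following a Markov risk-neutral dynamics with transition densities. A perpetual Bermudan option with bounded payoff $g\ge0$ has price
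$$\sup_\tau\mathbb E\big[\alpha^\tau g(X_\tau)\mid X_0=x_0\big]=\max\big(g(x_0),Q^*(x_0)\big),$$
where $m=1$ and $r=0$. In the Black–Scholes model there is no invariant probability from which to sample.

Draw the $\xi_k$ independently from any positive density. Then Assumption 2.1 holds, and $P(x_0,\cdot)\ll\mu$ for every $x_0$. By Theorem 2.7, almost surely, $\max(g(x_0),T\bar Q_n(x_0))$ converges to the price for every $x_0$. By Corollary 4.1, exercising at the first date $t\ge1$ with $g(X_t)\ge\bar Q_n(X_t)$ asymptotically attains the optimal continuation value. The payoff may be discontinuous, and the interest rate may be any positive number.

## 5. Conclusion

Kernels of vanishing width were introduced into temporal difference learning to remove the approximation error of a fixed basis. We have shown that, together with clipping, they also remove the need to sample from an invariant law. One schedule of steps and widths solves every bounded policy evaluation and optimal stopping problem on $\mathbb R^d$, from any data satisfying Assumption 2.1. For control with $m$ actions, the same holds exactly when $m\alpha^2\le1$, and it holds for all $\alpha$ in models with densities.

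Our theorems concern averaged iterates and bounded rewards, and they give no rate of convergence. We do not know whether the last iterate always converges. We also do not know whether the failure in Theorem 3.1 can occur with deterministic dynamics and a sampling law that has a density.
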